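# Kernelized Cumulants Saturate: All Degrees Together Are Worth One Mean Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized cumulants extend the maximum mean discrepancy (MMD) to a hierarchy of two-sample statistics, and higher degrees can give more powerful tests. We determine how far this gain goes. For any bounded continuous characteristic kernel and any null law with connected support, the whole hierarchy has the detection boundary of an explicit mean embedding, up to an arbitrarily small change in one radius parameter. The lower bound holds for every nonnegative weighted sum of cumulant distances, with no restriction on how the degrees and weights depend on the sample size. For the Laplace kernel, no choice of degrees improves on the rate of the MMD. For the Gaussian kernel on the circle, the best separation rate against $s$-smooth alternatives is exactly $(\log\log\log N/\log N)^s$, whereas the uncentered kernelized moments of the same kernel attain the minimax rate $N^{-2s/(4s+1)}$.

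## 1 Introduction

The first $m$ moments of a random variable and its first $m$ cumulants determine each other, but they emphasize different features of its law. The moments $\mathbb E X^m$ of a bounded variable look ever more closely at the extremes of its support. Its high cumulants all look at the same place: the complex zeros of $\mathbb E e^{zX}$ nearest to the origin. We show that in a reproducing kernel Hilbert space (RKHS) this difference decides what a test can detect.

**Kernel two-sample tests.** The MMD (Gretton et al., 2012) compares the means of a feature map under two laws. Bonnier, Oberhauser and Szabó (2023) compare its cumulants, which gives a squared distance $d^{(m)}$ for each degree $m$. They propose summing over all degrees to separate arbitrary laws, find empirically that degrees two and three can outperform the MMD, and leave optimal rates open. Makigusa (2020) had earlier derived the local asymptotics of degree two.

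The MMD with a fixed kernel is suboptimal against smooth alternatives (Balasubramanian et al., 2021; Hagrass et al., 2024). Optimality is restored by regularization or by shrinking the bandwidth (Li and Yuan, 2019; Schrab et al., 2023); Hagrass and Sriperumbudur (2026) compare these remedies. For a Gaussian kernel, the distance between $m$-th kernelized *moments* is the MMD with the bandwidth divided by $\sqrt m$. Raising the degree is therefore a remedy for moments, and one would expect the same of cumulants.

Existing lower bounds do not settle this, since a cumulant statistic of growing degree is a polynomial of growing degree in the empirical measures. Other related work concerns estimation of the MMD and its relatives (Cribeiro-Ramallo et al., 2026), cumulant tensors of fixed order (Tang et al., 2026), and the MMD under matched moments in high dimension (Yan and Zhang, 2022).

**Contribution.** We prove a lower bound for all cumulant tests at once, together with an upper bound that meets it at the same critical radius (Theorem 1). For the Gaussian kernel, laws that agree in their moments of order less than $n$ require $(c\log n)^n$ samples. This is sharp on an example where a kernelized moment succeeds with $N\gg\sqrt n$ samples (Theorem 2). We also find the exact Sobolev separation rate, including its constant (Theorem 3).

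The link between high cumulants and nearest zeros goes back to Darboux's method and is widely used in physics, also for empirical cumulants (Bhalerao et al., 2003; Berry, 2005; Flindt et al., 2009). There the zeros come in conjugate pairs and the cumulants oscillate. Our key observation is that a characteristic kernel forbids such pairs: a complex line contains at most one nearest zero, and it is simple. This lets us control all degrees, including $m\gg\sqrt N$, where linearization fails.

**Broader impact & limitations.** The results are theoretical and asymptotic, and are compatible with the small-sample gains reported by Bonnier et al. The kernel is fixed, which also covers the best power over a fixed finite grid of bandwidths. We do not treat shrinking bandwidths, data-dependent weights, non-characteristic kernels or independence testing.

**Outline.** Section 2 fixes notation. Section 3 states the general result, and Section 4 applies it to specific kernels. The appendices contain background and all proofs.

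## 2 Moments and cumulants

Throughout, $\mathcal X$ is Polish and $k$ is a continuous characteristic kernel with $k(x,x)\le1$. This normalization is harmless, since rescaling $k$ only rescales each $d^{(m)}$. Let $\mathcal H$ be the RKHS, $\Phi(x)=k(x,\cdot)$, and $\mathcal H_{\mathbb C}$ the complexification. We extend $\langle\cdot,\cdot\rangle$ bilinearly, so that $\theta(x)=\langle\theta,\Phi(x)\rangle$ for $\theta\in\mathcal H_{\mathbb C}$.

**Moments.** Identify a symmetric tensor $f_j\in\mathcal H_{\mathbb C}^{\otimes j}$ with the polynomial $f_j(\theta)=\langle f_j,\theta^{\otimes j}\rangle$. A *series* is a sequence $f=(f_j)_{j\ge0}$ of such tensors, and series are multiplied as power series. For a law $\gamma$ put
$$\Psi(x)=\big(\Phi(x)^{\otimes j}/j!\big)_{j\ge0},\qquad M_\gamma=\int\Psi\,d\gamma,\qquad\text{so that}\quad M_\gamma(\theta)=\int e^{\theta}\,d\gamma .$$
The distance between the $j$-th kernelized moments of $\gamma$ and $\eta$ is $\mathrm{MMD}_{k^j}(\gamma,\eta)$.

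**Cumulants.** If $f_0=1$, let $\kappa^{(m)}(f)=m!\,(\log f)_m$, with the formal logarithm. Then $\kappa^{(m)}(M_\gamma)$ is the kernelized cumulant of Bonnier et al. (2023, Definition 4): both are the symmetric tensor whose value at $\theta$ is the $m$-th cumulant of $\theta(X)$, $X\sim\gamma$. Thus
$$d^{(m)}(\gamma,\eta)=\|\kappa^{(m)}(M_\gamma)-\kappa^{(m)}(M_\eta)\|^2 .$$

**Definition 1 (Zero-free radius and envelope kernels).** Let
$$\rho(\gamma)=\inf\{\|\theta\|:\theta\in\mathcal H_{\mathbb C},\ M_\gamma(\theta)=0\},\qquad K_r=\sum_{j\ge0}\frac{r^{2j}}{(j!)^2}\,k^j .$$

Since $|M_\gamma(\theta)-1|\le e^{\|\theta\|}-1$, we have $\rho(\gamma)\ge\log2$. With the Hilbert norm $\|f\|_r^2=\sum_jr^{2j}\|f_j\|^2$,
$$\mathrm{MMD}^2_{K_r}(\gamma,\eta)=\|M_\gamma-M_\eta\|_r^2=\sum_{j\ge1}\frac{r^{2j}}{(j!)^2}\mathrm{MMD}^2_{k^j}(\gamma,\eta).\tag{1}$$

## 3 The power of kernelized cumulants

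From now on $\gamma$ is a fixed law whose support is connected and has more than one point. We write $M=M_\gamma$ and $\rho=\rho(\gamma)$. We observe independent samples of size $N$ from $\gamma$ and from $\eta_N$, with empirical measures $\hat\gamma,\hat\eta$. Fix a level $\alpha\in(0,1)$ and an integer $B\ge1/\alpha-1$.

**Definition 2 (Cumulant test).** For deterministic weights $w_m\ge0$ let
$$S_w=\sum_{m\ge1}w_m\,d^{(m)}(\hat\gamma,\hat\eta)\in[0,\infty].$$
Let $S^0=S_w$, and let $S^1,\dots,S^B$ be its values after independent uniform permutations of the pooled sample. The test rejects if
$$1+\#\{b\ge1:S^b\ge S^0\}\le\alpha(B+1).$$
The *moment test of degree $m$* uses $\mathrm{MMD}^2_{k^m}(\hat\gamma,\hat\eta)$ in place of $S_w$.

Here $d^{(m)}(\hat\gamma,\hat\eta)$ is the V-statistic of Bonnier et al. We say that *all cumulant tests are powerless* against $(\eta_N)$ if
$$\limsup_{N\to\infty}\ \sup_w\ \mathbb P_{\gamma,\eta_N}(\text{reject})\le\alpha\quad\text{and}\quad\sup_{w,\,y}\big|\mathbb P_{\gamma,\eta_N}(S_w>y)-\mathbb P_{\gamma,\gamma}(S_w>y)\big|\to0 .$$
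The weights may thus be chosen knowing $N$, $\gamma$ and $\eta_N$. The second condition says that deterministic thresholds do no better than permutations.

### 3.1 The detection boundary

**Theorem 1 (All degrees are worth one mean embedding).** *Let $\eta_N\to\gamma$ weakly.*

1. *If $N\,\mathrm{MMD}^2_{K_R}(\gamma,\eta_N)\to0$ for some $R>\rho$, then all cumulant tests are powerless.*
2. *If $N\,\mathrm{MMD}^2_{K_r}(\gamma,\eta_N)\to\infty$ for some $0<r<\rho$, then the cumulant test with $w_m=r^{2m}/(m!)^2$ has power tending to one. For $r\le1/4$, weak convergence is not needed.*

By (1), the $j$-th moment is always discounted by a factor $(j!)^2$, up to an exponential. No weighting of the cumulants removes this discount.

### 3.2 Why high degrees add nothing

The proof starts from a geometric fact.

**Lemma 1 (Nearest zeros).** *The radius $\rho$ is finite and attained. There is $r_0>\rho$ such that, whenever $\|\theta\|\le1$, the function $z\mapsto M(z\theta)$ has at most one zero in $|z|\le r_0$, counted with multiplicity.*

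Along each relevant complex line, a high cumulant is therefore essentially a power of one zero. Raising the degree amplifies the displacement of that zero, whether the displacement comes from the alternative or from sampling noise.

In the linear regime this takes a simple form. Fix $R>\rho$, and let $\mathcal E$ be the Hilbert space of real series with zero constant term and norm $\|\cdot\|_R$. The derivative of $\kappa^{(m)}$ at $M$, and the variance of the corresponding influence function, are
$$L_mv=m!\,(v/M)_m,\qquad\varsigma_m^2=\mathbb E_{X\sim\gamma}\|L_m(\Psi(X)-M)\|^2 .$$

**Proposition 1 (Uniform signal-to-noise bound).** *All $\varsigma_m$ are positive, and there is $C$ such that $\|L_mv\|\le C\varsigma_m\|v\|_R$ for all $m\ge1$ and $v\in\mathcal E$.*

Taking $v=M_\eta-M$, the signal-to-noise ratio of every degree is at most $C\,\mathrm{MMD}_{K_R}(\gamma,\eta)$. Lemmas 3 and 4 in Appendix B supply the nonlinear version needed for Theorem 1.

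## 4 Examples

### 4.1 The Laplace kernel

**Corollary 1 (No gain in rate).** *Let $k(x,y)=e^{-\|x-y\|/\sigma}$ on $\mathbb R^d$, and let $\eta_N\to\gamma$ weakly. If $N\,\mathrm{MMD}_k^2(\gamma,\eta_N)\to0$, all cumulant tests are powerless. If $N\,\mathrm{MMD}_k^2(\gamma,\eta_N)\to\infty$, degree one already has power tending to one.*

### 4.2 The Gaussian kernel

Let $k(x,y)=e^{-\|x-y\|^2/(2\sigma^2)}$. The first experiment of Bonnier et al. compares two laws with three matching moments. We let the number of matching moments grow.

**Theorem 2 (Matched moments).** *Let $\mathcal X\subset\mathbb R^d$ be compact and let $n=n_N\to\infty$. There are constants $c,C>0$, depending only on $\mathcal X,\gamma,\sigma$, with the following properties.*

1. *If $\eta_N$ and $\gamma$ have the same moments of order less than $n$, and $N\le(c\log n)^n$, then all cumulant tests are powerless.*

*Now let $\gamma$ be uniform on the unit circle $\mathcal X\subset\mathbb R^2$, parametrized by the angle $x$. Let $d\eta_N=(1+\cos nx)\,d\gamma$, so that the moments of order less than $n$ agree.*

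2. *If $N\ge(C\log n)^n$, the cumulant test with $w_m=16^{-m}/(m!)^2$ has power tending to one.*
3. *If $N/\sqrt n\to\infty$, the moment test of degree $n^2$ has power tending to one.*

In this example the total variation distance is $1/\pi$ for every $n$, and $\mathrm{MMD}_k^{-2}=e^{n\log n+O(n)}$. Using all cumulants lowers the required sample size to $e^{n\log\log n+O(n)}$, and no further.

Still on the circle, fix $s>0$. Let $\mathcal Q_s(\varepsilon)$ consist of the laws with a density $q\le2$ relative to the uniform law $\gamma$ whose Fourier coefficients satisfy
$$\sum_{l\ne0}|l|^{2s}|\hat q_l|^2\le1,\qquad\sum_{l\ne0}|\hat q_l|^2\ge\varepsilon^2 .$$

**Theorem 3 (Exact separation rate).** *Put $\varepsilon^*_N=(\log\log\log N/\log N)^s$.*

1. *If $0<A<1$, all cumulant tests are powerless against some $\eta_N\in\mathcal Q_s(A\varepsilon_N^*)$.*
2. *If $A>1$, the cumulant test with $w_m=16^{-m}/(m!)^2$ has power tending to one uniformly on $\mathcal Q_s(A\varepsilon_N^*)$.*
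3. *If $\varepsilon_NN^{2s/(4s+1)}\to\infty$, the moment test of degree $\lceil N^{2/(4s+1)}\rceil^2$ has power tending to one uniformly on $\mathcal Q_s(\varepsilon_N)$.*

The last rate is the minimax rate of Ingster (1987). Item 3 of both theorems adapts the argument of Li and Yuan (2019) to the circle and is included for comparison.

## 5 Conclusion

With a fixed kernel, the gain from higher kernelized cumulants has a ceiling, set by the nearest zero of the moment generating function. One choice of factorially decaying weights essentially reaches it. Kernelized moments can go far beyond this ceiling, so subtracting lower-order terms can turn a polynomial sample complexity into a superexponential one. For cumulant tests, raising the degree cannot substitute for adapting the kernel.

---

Appendix A collects tools for power series on $\mathcal H_{\mathbb C}$. Appendix B proves the results of Section 3, and Appendix C those of Section 4. Constants $c,C$ may change from line to line, but never depend on $m$, $N$ or $w$.

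## A Technical background

### A.1 A Banach algebra of series

Put $|f|_r=\sum_jr^j\|f_j\|$. The product of homogeneous polynomials is the symmetrized tensor product, so $\|f_ig_j\|\le\|f_i\|\|g_j\|$. The Young and Cauchy–Schwarz inequalities give
$$|fg|_r\le|f|_r|g|_r,\qquad\|fg\|_r\le|f|_r\|g\|_r,\qquad\|f\|_r\le|f|_r\le C_{r,R}\|f\|_R\quad(r<R).$$
Hence $\mathcal A_r=\{f:|f|_r<\infty\}$ is a commutative Banach algebra. Polynomials in finitely many linear forms are dense in it, so its elements are weakly continuous on the ball $\|\theta\|\le r$. The map $\Psi$ is bounded and continuous for all these norms.

**Lemma 2 (The logarithm is bi-Lipschitz).** *Let $r<\rho$. For all $f,g$ with constant term one in a sufficiently small $\mathcal A_r$-ball around $M$,*
$$C^{-1}\|f-g\|_r\le\|\log f-\log g\|_r\le C\|f-g\|_r .$$
*For $r\le1/4$ this holds for the generating functions of any two laws.*

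*Proof.* A character of $\mathcal A_r$ restricts on linear forms to a functional of norm at most $r$. By density it is evaluation at a point of the ball $\|\theta\|\le r$. As $M$ has no zero there, Gelfand's theorem shows that $M$ is invertible in $\mathcal A_r$. Degree by degree,
$$\log f-\log g=(f-g)U,\qquad U=\int_0^1\big(g+\tau(f-g)\big)^{-1}d\tau .$$
If $f,g$ are close to $M$, then $U$ is close to $M^{-1}$, so $|U|_r$ and $|U^{-1}|_r$ are bounded. For $r\le1/4$ every generating function is within $e^{1/4}-1<0.3$ of $1$, whence $|U-1|_r\le3/7$. ∎

### A.2 Gaussian representation of tensor norms

The space $\mathcal H$ is separable. It is infinite-dimensional because $k$ is characteristic and $\mathcal X$ is infinite. Fix an orthonormal basis, and let $G$ have independent standard complex Gaussian coordinates, with $\mathbb E|G_i|^2=1$. For a homogeneous polynomial $f_j$ in finitely many coordinates and every real $p\ge1$,
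$$\mathbb E|f_j(G)|^2=j!\,\|f_j\|^2,\qquad\big(\mathbb E|f_j(G)|^{2p}\big)^{1/p}\le p^j\,\mathbb E|f_j(G)|^2 .\tag{2}$$
The identity is Bargmann's (1961). The inequality is Janson's (1983) hypercontractivity theorem for holomorphic polynomials. By density, $f_j(G)$ is defined almost surely for every symmetric tensor, (2) persists, and evaluation at $G$ respects products.

## B Proofs

### B.1 Proof of Lemma 1

A characteristic kernel separates points, so some real $\theta$ is nonconstant on the support of $\gamma$. The entire function $M(z\theta)$ has exponential type. If it had no zero, Hadamard's theorem would make it $e^{az}$, and $\theta(X)$ would have variance zero. Thus $\rho<\infty$, and it is attained by weak compactness.

The mean embedding is injective on complex measures of total mass zero, since their real and imaginary parts are multiples of differences of laws. Let $M(\zeta)=0$ and $\|\zeta\|=\rho$. The measure $e^\zeta\gamma$ is nonzero and has mass zero, so
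$$g_\zeta:=\int\Phi\,e^{\zeta}\,d\gamma\ne0 .$$
The derivative of $M$ at $\zeta$ is $h\mapsto\langle g_\zeta,h\rangle$. If $\langle g_\zeta,h\rangle=0$, the implicit function theorem gives zeros $\zeta+\tau h+O(|\tau|^2)$ for small complex $\tau$. Minimality of $\|\zeta\|$ then forces $\langle\bar\zeta,h\rangle=0$. Therefore $g_\zeta=a\bar\zeta$ with $a\ne0$. In particular $\frac d{dz}M(z\zeta)|_{z=1}=a\rho^2\ne0$, so the zero is simple along its line.

Suppose $\omega\zeta$ is also a zero, where $|\omega|=1$ and $\omega\ne1$. By the same argument $g_{\omega\zeta}=b\,g_\zeta$ for some $b$. Injectivity gives $e^{\omega\zeta}\gamma=b\,e^\zeta\gamma$, so $e^{(\omega-1)\zeta}=b$ on the support. The support is connected and $\zeta$ is continuous, so $\zeta$ is constant there. This contradicts $M(\zeta)=0$.

This proves the assertion for the disc $|z|\le\rho$. Suppose it failed for each radius $\rho+1/j$, at some $\theta_j$. Along a weakly convergent subsequence $\theta_j\to\theta$, we have $M(z\theta_j)\to M(z\theta)$ locally uniformly. By Hurwitz's theorem the limit would have two zeros in $|z|\le\rho$, a contradiction. ∎

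### B.2 High cumulants follow one zero

Fix $R>\rho$, and choose $t>1$ such that $r:=\rho t^6<\min(R,r_0)$. This $r$ is used until the end of Section B.4. Define
$$\mathcal Z=\{\zeta:\|\zeta\|\le r,\ M(\zeta)=0\},\qquad M'(\zeta)=\sum_jjM_j(\zeta),\qquad\ell_\zeta(v)=\frac{v(\zeta)}{M'(\zeta)} .$$
Let $D$ be the centered Gaussian vector in $\mathcal E$ with half the covariance of $\Psi(X)-M$. We claim that, uniformly in $\zeta\in\mathcal Z$,
$$|\ell_\zeta(v)|\le C\|v\|_R,\qquad\operatorname{Var}\operatorname{Re}\ell_\zeta(D)\ge c>0 .\tag{3}$$

The set $\mathcal Z$ is weakly compact, and $M'$ does not vanish on it by Lemma 1. This gives the first bound. The variance equals $\frac12\int(\operatorname{Re}[e^\zeta/M'(\zeta)])^2d\gamma$, which is weakly continuous in $\zeta$. If it vanished, $e^\zeta/M'(\zeta)$ would be purely imaginary and nowhere zero on the connected support. Its imaginary part would have constant sign, contradicting $M(\zeta)=0$.

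**Lemma 3 (One-zero approximation).** *There are $c_0>0$ and, for all large $m$, a measure space $(\Omega_m,\nu_m)$ of total mass $|\nu_m|\in(0,\infty)$ with a measurable map $\zeta:\Omega_m\to\mathcal Z$, such that the following holds.*

*For every compact $\mathcal K\subset\mathcal E$ and $\varepsilon>0$ there is $\delta>0$ with this property. Let $m,N\ge1/\delta$, $a,b\in\mathcal K$, and let $a',b'\in\mathcal E$ be within $\delta$ of $a,b$. Put*
$$f=M+a'/\sqrt N,\qquad g=M+b'/\sqrt N,\qquad\lambda=m/\sqrt N .$$
*Then there are functions $\Delta_1,\Delta_2$ on $\Omega_m$, of modulus at most $\varepsilon$, such that*
$$\Big|\,\|\kappa^{(m)}(f)-\kappa^{(m)}(g)\|-\big\|e^{\lambda(\ell_\zeta(a)+\Delta_1)}-e^{\lambda(\ell_\zeta(b)+\Delta_2)}\big\|_{L^2(\nu_m)}\Big|\le e^{-c_0m}\sqrt{|\nu_m|/N}.$$

No relation between $m$ and $N$ is assumed.

*Proof.* All $o(\cdot)$ terms below are uniform as $\delta\to0$.

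**Step 1: restriction to a random line.** Let $\Pi$ project onto the first $\lfloor\sqrt m\rfloor$ coordinates. Put $\Theta=G/\sqrt m$ and $\xi=\Pi\Theta$. Since $m\|\xi\|^2$ has a Gamma law of shape $\lfloor\sqrt m\rfloor$, for fixed $x>0$ we have
$$\mathbb P(\|\xi\|^2\ge x)\le e^{-mx+o(m)}.\tag{4}$$
For a series $v$ let $v^\sharp(z)=\sum_{j\le m}z^jv_j(\Theta)$. Set
$$Y=(\log f-\log g)_m(\Theta)=[z^m](\log f^\sharp-\log g^\sharp).$$
By (2),
$$\|\kappa^{(m)}(f)-\kappa^{(m)}(g)\|^2=m!\,m^{m-2}\,\mathbb E|mY|^2 .\tag{5}$$

For $1\le j\le m$, apply Markov's inequality and (2) with $p=mt^2/j$. As $j!\le e\sqrt j\,(j/e)^j$,
$$\mathbb P\big(|v_j(\Theta)|^2>e\sqrt j\,t^{2j}\|v_j\|^2\big)\le e^{-mt^2}.$$
Let $\mathbb D=\{|z|\le\rho t^4\}$. Outside an event of probability at most $me^{-mt^2}$, it follows that $\sup_{\mathbb D}|v^\sharp|\le C_0|v|_r$, where $C_0$ depends only on $t$.

Put $v^{[m]}=\sum_{j\le m}v_j\circ\Pi$. These truncations are contractions of $\mathcal A_r$ and converge to the identity, uniformly on compact sets. Apply the preceding bound to $v'-v^{[m]}$. Outside an event of probability at most $me^{-mt^2}$, the condition $\|\xi\|\le t$ implies
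$$\sup_{z\in\mathbb D}|v'^\sharp(z)-v(z\xi)|\le C_0|v'-v|_r+(C_0+1)|v-v^{[m]}|_r .\tag{6}$$
Let $\mathcal B$ be the event that $\|\xi\|>t$, or that (6) fails for one of the pairs $(v,v')=(M,M),(a,a'),(b,b')$. Then $\mathbb P(\mathcal B)\le e^{-mt^2+o(m)}$.

**Step 2: one complex variable.** The functions $\varphi(z)=M(z\theta)$ with $\|\theta\|\le t$ form a compact family for locally uniform convergence. Each has at most one zero in $\mathbb D$. Call $\varphi$ *active* if it has a zero $z_0$ with $|z_0|\le\rho t^2$; necessarily $|z_0|\ge\rho/t$. Compactness and Hurwitz's theorem give $c>0$ such that:

- if $\varphi$ is active, then $|\varphi(z)|\ge c|z-z_0|$ on $\mathbb D$;
- otherwise, $|\varphi(z)|\ge c$ for $|z|\le\rho t$.

Let $F$ be holomorphic with $F(0)=1$, and let $\sup_{\mathbb D}|F-\varphi|$ be sufficiently small. In the active case, Rouché's theorem shows that $F$ has exactly one zero $z_F$ in $|z|\le\rho t^3$. It satisfies $|z_F-z_0|\le C\sup_{\mathbb D}|F-\varphi|$, and
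$$m\,[z^m]\log F=-z_F^{-m}+\frac1{2\pi i}\oint_{|z|=\rho t^3}z^{-m}\frac{F'(z)}{F(z)}\,dz .$$
In the inactive case the same formula holds on the circle $|z|=\rho t$, without the first term. Hence, for two such functions,
$$\Big|m[z^m](\log F-\log\tilde F)+\mathbf 1_{\rm active}\big(z_F^{-m}-z_{\tilde F}^{-m}\big)\Big|\le C(\rho t)^{-m}\sup_{\mathbb D}|F-\tilde F| .\tag{7}$$

**Step 3: the measure.** Take $\varphi(z)=M(z\xi)$. Let $\Omega_m$ be the event that $1/t\le\|\xi\|^2\le t^2$, that $\varphi$ is active, and that (6) holds for $(M,M)$. For large $m$ we can define on it
$$z_*=z_{M^\sharp},\qquad\zeta=z_0\xi\in\mathcal Z,\qquad d\nu_m=m!\,m^{m-2}|z_*|^{-2m}\,d\mathbb P .$$
These objects do not depend on $N,a,b,a',b'$, and $z_*-z_0\to0$ uniformly. We claim that
$$\mathbb E\big[|z_*|^{-2m};\Omega_m\big]\ge(e\rho^2)^{-m}e^{-o(m)} .\tag{8}$$

Choose a unit vector $\theta_*$ with $M(\rho\theta_*)=0$. For fixed $\beta>0$, shifting the Gaussian density and using symmetry gives
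$$\mathbb P(\|\xi-\Pi\theta_*\|\le\beta)\ge e^{-m}\,\mathbb P(\|\xi\|\le\beta)=e^{-m}(1-o(1)).$$
For small $\beta$ and large $m$, this event implies the first two conditions defining $\Omega_m$, with $z_0$ as close to $\rho$ as we wish. The third condition removes probability at most $me^{-mt^2}=o(e^{-m})$. This proves (8).

**Step 4: negligible contributions.** Call a quantity *negligible* if, for small $\delta$, it is at most $N^{-1}(e\rho^2)^{-m}e^{-cm}$, with $c>0$ independent of $\mathcal K$ and $\varepsilon$. We use the strict inequalities
$$t^2e^{1-t^2}<1,\qquad e^{1-1/t}<t .$$
For each fixed $r'<\rho$, Lemma 2 and (2) give
$$\mathbb E|Y|^2\le N^{-1}(er'^2)^{-m}e^{o(m)}.\tag{9}$$

*(i) The event $\mathcal B$.* By Hölder's inequality and (2) with $p=t^2$,
$$\mathbb E[|Y|^2;\mathcal B]\le t^{2m}\,\mathbb P(\mathcal B)^{1-1/t^2}\,\mathbb E|Y|^2\le(t^2e^{1-t^2})^me^{o(m)}\,\mathbb E|Y|^2 .$$
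This is negligible, by (9) with $r'$ close enough to $\rho$.

*(ii) The event $\|\xi\|^2<1/t$.* Write $Y=\sum_iY_i$, where $Y_i$ has degree $i$ in the first $\lfloor\sqrt m\rfloor$ coordinates. By rotation invariance, the $Y_i$ remain orthogonal under any bounded weight depending on $\|\xi\|$. Rescaling those coordinates gives
$$\mathbb E[|Y|^2;\|\xi\|^2<1/t]\le e^{m(1-1/t)}\,\mathbb E\big[|Y|^2e^{-(t-1)m\|\xi\|^2}\big]\le\Big(\frac{e^{1-1/t}}t\Big)^m\sum_it^{m-i}\,\mathbb E|Y_i|^2 .$$
The last sum is $\mathbb E|Y|^2$ computed for $f\circ J$ and $g\circ J$, where $J=\Pi+\sqrt t\,(I-\Pi)$. Since $M^{[m]}\circ J=M^{[m]}$ and $r'\sqrt t<r$,
$$|f\circ J-M|_{r'}\le|f-M^{[m]}|_r+|M^{[m]}-M|_r=o(1),$$
and likewise for $g$. Also $\|(f-g)\circ J\|_{r'}\le C/\sqrt N$. By Lemma 2 the sum obeys the bound (9), so this contribution is negligible too.

*(iii) The remaining event.* On $\{\|\xi\|^2\ge1/t\}\setminus\mathcal B$, both $f^\sharp$ and $g^\sharp$ are within $o(1)$ of $\varphi$ on $\mathbb D$, and within $C/\sqrt N$ of each other. By (7) and (4), the squared modulus of
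$$mY+\mathbf 1_{\Omega_m}\big(z_{f^\sharp}^{-m}-z_{g^\sharp}^{-m}\big)$$
integrates over this event to at most $N^{-1}(\rho t)^{-2m}e^{-m/t+o(m)}$. This is negligible.

**Step 5: motion of the zero.** On $\Omega_m\setminus\mathcal B$, let $z(\tau)$ be the zero of $F_\tau=M^\sharp+\tau a'^\sharp/\sqrt N$, for $0\le\tau\le1$. Then $z(\tau)=z_0+o(1)$. Implicit differentiation, (6) and Cauchy's estimates give
$$-\sqrt N\,\frac{d}{d\tau}\log z(\tau)=\frac{a'^\sharp(z(\tau))}{z(\tau)F_\tau'(z(\tau))}=\frac{a(z_0\xi)}{z_0\varphi'(z_0)}+o(1)=\ell_\zeta(a)+o(1).$$
Thus $z_{f^\sharp}^{-m}=z_*^{-m}e^{\lambda(\ell_\zeta(a)+\Delta_1)}$ with $|\Delta_1|\le\varepsilon$. The same argument for $g$ defines $\Delta_2$.

On $\Omega_m\cap\mathcal B$ set $\Delta_1=\Delta_2=0$. There $|z_*|\ge\rho/t-o(1)$, so by (3),
$$\mathbb E\Big[|z_*|^{-2m}\big|e^{\lambda\ell_\zeta(a)}-e^{\lambda\ell_\zeta(b)}\big|^2;\Omega_m\cap\mathcal B\Big]\le C\lambda^2e^{C\lambda}(t/\rho)^{2m}e^{-mt^2+o(m)} .$$
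This is negligible because $\lambda^2e^{C\lambda}=N^{-1}e^{o(m)}$.

Altogether,
$$mY+\mathbf 1_{\Omega_m}z_*^{-m}\big(e^{\lambda(\ell_\zeta(a)+\Delta_1)}-e^{\lambda(\ell_\zeta(b)+\Delta_2)}\big)$$
has negligible second moment. The lemma follows from (5), (8) and the triangle inequality in $L^2$. ∎

### B.3 Proof of Proposition 1

Take a real $\theta$ that is nonconstant on the support. The value of $L_m(\Psi(x)-M)$ at $\theta$ is
$$m!\,[z^m]\big(e^{z\theta(x)}/M(z\theta)\big),$$
a monic polynomial of degree $m$ in $\theta(x)$. Since $\theta$ maps the support onto a nondegenerate interval, $\varsigma_m>0$.

In Lemma 3 take $b=b'=0$, divide by $\lambda|\nu_m|^{1/2}$, and let $N\to\infty$. For $m\ge1/\delta$ and $\|a'-a\|_R\le\delta$ we get
$$\Big|\frac{\|L_ma'\|}{m|\nu_m|^{1/2}}-\|\ell_\zeta(a)\|_{L^2(\nu_m/|\nu_m|)}\Big|\le2\varepsilon+e^{-c_0m}.$$
With $a=0$ and $\varepsilon=1$ this gives $\|L_m\|\le Cm|\nu_m|^{1/2}$ for large $m$.

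With $a=a'=D$, the left side tends to zero pointwise as $m\to\infty$. It is dominated by $C\|D\|_R$, so it also tends to zero in $L^2$. Since $\mathbb E\|L_mD\|^2=\varsigma_m^2/2$, the variance bound in (3) yields $\varsigma_m\ge cm|\nu_m|^{1/2}$ for large $m$. The finitely many remaining $m$ are covered by $\varsigma_m>0$. ∎

### B.4 Small perturbations rarely cross a threshold

For finitely supported $w$ and $u,v\in\mathcal E$, define
$$T(u,v)=\sum_mw_m\Big\|\kappa^{(m)}\Big(M+\frac{u+v}{\sqrt N}\Big)-\kappa^{(m)}\Big(M+\frac{u-v}{\sqrt N}\Big)\Big\|^2 .$$
Given positive $\delta_N\to0$, let $T^-(u,v)$ and $T^+(u,v)$ be the infimum and supremum of $T(u',v')$ over $\|u'-u\|_R<\delta_N$ and $\|v'-v\|_R<\delta_N$. They are semicontinuous, hence measurable. The next lemma is a uniformity condition in the spirit of Billingsley and Topsøe (1967).

**Lemma 4 (Stable thresholds).** *For every $u\in\mathcal E$,*
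$$\sup_{w}\ \sup_{y\ge0}\ \mathbb P\big(T^-(u,D)\le y<T^+(u,D)\big)\to0\qquad(N\to\infty).$$

*Proof.* The case $y=0$ follows from $y>0$ by Fatou's lemma. By rescaling $w$ we may take $y=1$. Fix weights $w=w^{(N)}$. It suffices to show that every subsequence has a further subsequence along which the probability tends to zero.

Each $\kappa^{(m)}$ is a continuous polynomial map and $\varsigma_m>0$. We can therefore choose $m_N\to\infty$ so slowly that, uniformly for $m\le m_N$ and for $v$ in bounded sets, the $m$-th difference in $T(u',v')$ equals $2N^{-1/2}(L_mv+o(\varsigma_m))$. Put
$$Q_N(v)=\frac4N\sum_{m\le m_N}w_m\|L_mv\|^2,\qquad\bar Q_N=\mathbb E\,Q_N(D).$$
Proposition 1 gives $Q_N(v)\le C\bar Q_N\|v\|_R^2$.

On the disjoint union of the $\Omega_m$ with $m>m_N$, regard $\lambda=m/\sqrt N$ and $\zeta$ as functions. Let $W_N$ be the measure equal to $4w_me^{2\lambda\operatorname{Re}\ell_\zeta(u)}\nu_m$ on $\Omega_m$, and set
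$$\Gamma_N(c)=c^2\bar Q_N+\int\sinh^2(c\lambda)\,dW_N .$$
The ratio $\Gamma_N(c)/c^2$ is nondecreasing in $c>0$ and is at least $\bar Q_N+\int\lambda^2dW_N$.

Apply Lemma 3 with $a=u+v$ and $b=u-v$. The weighted sum of its squared errors is $o(\int\lambda^2dW_N)$, because $e^{-2c_0m+C\lambda}\to0$ uniformly in $m>m_N$. So for each compact set of $v$ there is $\varepsilon_N\to0$ such that, for all admissible $(u',v')$ and all $c>0$,
$$\Big|\sqrt{T(u',v')}-\Big(Q_N(v)+\int h^2\,dW_N\Big)^{1/2}\Big|\le\frac{\varepsilon_N}c\sqrt{\Gamma_N(c)} .\tag{10}$$
Here $h=\frac12|e^{\lambda(\ell_\zeta(v)+\Delta_1)}-e^{\lambda(-\ell_\zeta(v)+\Delta_2)}|$ with $|\Delta_i|\le\varepsilon_N$. Writing $x=|\operatorname{Re}\ell_\zeta(v)|$, we have
$$h\ge\sinh\big(\lambda(x-\varepsilon_N)_+\big),\qquad\big|h-|\sinh(\lambda\ell_\zeta(v))|\big|\le e^{\lambda x}(e^{\lambda\varepsilon_N}-1).\tag{11}$$
After passing to a subsequence, one of two cases holds.

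**Case 1: $\Gamma_N(c)\to\infty$ for every $c>0$.** Fix $\beta>0$. A nonnegative Gaussian quadratic form $Q$ of mean one satisfies $\mathbb Ee^{-\tau Q}\le(1+2\tau)^{-1/2}$, so $\mathbb P(Q<c^2)\le2c$. Together with (3), this lets us choose $c$ such that
$$\mathbb P(Q_N(D)<c^2\bar Q_N)\le\beta,\qquad\sup_{\zeta\in\mathcal Z}\mathbb P(|\operatorname{Re}\ell_\zeta(D)|\le2c)\le\beta .$$
Take $v=D$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\beta$ the set $\{x>2c\}$ carries at least half of the measure $\sinh^2(c\lambda)\,dW_N$. Restrict $D$ also to a compact set of probability at least $1-\beta$. By (10) and (11), for large $N$ and with probability at least $1-4\beta$,
$$\sqrt{T^-(u,D)}\ge(2^{-1/2}-\varepsilon_N/c)\sqrt{\Gamma_N(c)}>1 .$$
As $\beta$ was arbitrary, this case is done.

**Case 2: $\sup_N\Gamma_N(c)<\infty$ for some fixed $c>0$.** Now the right side of (10) tends to zero. The function
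$$A_N(v)=\int\sinh^2(\lambda\operatorname{Re}\ell_\zeta(v))\,dW_N$$
is even and convex. It is at most $C\|v\|_R^2$ on a ball around zero that does not depend on $N$. The Minkowski functionals $p_N$ of $\{A_N\le2\}$ are therefore seminorms bounded by $C\|\cdot\|_R$. By separability, along a subsequence they converge pointwise to a continuous seminorm $p$.

*Points with $p(v)>1$.* Choose $\tau\in(0,1)$ with $p(\tau v)>1$. Then $A_N(\tau v)>2$ for large $N$. We have $x-\varepsilon_N\ge\tau x$ unless $x\le\varepsilon_N/(1-\tau)$. Hence
$$\int h^2\,dW_N\ge A_N(\tau v)-\Gamma_N\big(\varepsilon_N/(1-\tau)\big)\ge2-o(1),$$
and $T^-(u,v)>1$ for large $N$.

*Points with $p(v)<1$.* Choose $\tau>1$ with $p(\tau v)<1$, so that $A_N(\tau v)\le2$ for large $N$. Put $c'=\frac c2\min(\tau-1,1)$. Since $x+c'\le\max(\tau x,c)$,
$$\sup_N\int\sinh^2(\lambda(x+c'))\,dW_N<\infty .\tag{12}$$
For $\varepsilon_N\le c'$, the last bound in (11) is at most $2(\varepsilon_N/c')\sinh(\lambda(x+c'))$. Therefore
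$$\sqrt{T^\pm(u,v)}-\sqrt{F_N(v)}\to0,\tag{13}$$
where
$$F_N(v)=Q_N(v)+A_N(v)+\int\sin^2(\lambda\operatorname{Im}\ell_\zeta(v))\,dW_N .$$

Extend $Q_N$ and the real-linear functionals $\operatorname{Re}\ell_\zeta$, $\operatorname{Im}\ell_\zeta$ holomorphically to the complexification of $\mathcal E$. By (3) there is a complex ball around $v$ on which these functionals move by at most $c'\le c/2$. On this ball the hyperbolic term is bounded by (12). The sine is at most $C\lambda\cosh(c\lambda/2)\le C\sinh(c\lambda)$ in modulus, and $Q_N$ is bounded. So the $F_N$ are holomorphic and uniformly bounded on the ball.

By Cauchy's estimates and separability, a subsequence of $F_N$ converges pointwise on $U=\{p<1\}$ to a continuous function $F$ with $F(0)=0$. By Vitali's theorem, $F$ is real analytic on the intersection of $U$ with any line.

*The remaining points.* By (13), the event in the lemma fails for large $N$ unless $D$ lies in $\{p=1\}$ or in $\{v\in U:F(v)=1\}$. We show that both sets are null; dominated convergence then finishes the proof.

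Choose nonzero Cameron–Martin vectors $v_j$ that are dense in the support of $D$. The conditional laws of $D$ on lines parallel to $v_j$ have densities. So almost surely, if $D$ lies in one of the two sets, then every line $D+\mathbb Rv_j$ meets that set in positive length. Choose $j$ with $D+v_j$ so close to zero that $p<1$ and $F<1$ there.

A convex function on a line that equals $1$ on a set of positive length is at least $1$ everywhere. An analytic function on an interval that equals $1$ on a set of positive length is constant. Both alternatives contradict the choice of $j$. ∎

### B.5 Proof of Theorem 1

**Item 1.** We may assume that $w$ is finitely supported. Indeed, the truncated statistics increase to $S_w$. Each strict inequality $S_w>y$ or $S^0>S^b$ therefore holds for all sufficiently long truncations, and the uniform bounds pass to the limit.

Let $Z_1,\dots,Z_{2N}$ be the pooled sample. Let $\chi^0\in\{\pm1\}^{2N}$ record the original labels and $\chi^1,\dots,\chi^B$ the permuted ones. Put
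$$u_N=\frac1{2\sqrt N}\sum_i(\Psi(Z_i)-M),\qquad v_N^b=\frac1{2\sqrt N}\sum_i\chi_i^b(\Psi(Z_i)-M).$$
Then $S^b=T(u_N,v_N^b)$. We claim that, under both the null and the alternative,
$$(u_N,v_N^0,\dots,v_N^B)\Rightarrow(D_*,D_0,\dots,D_B),\tag{14}$$
where the limits are independent copies of $D$.

Under the null, condition on the signs. Each sign vector sums to zero, and $(2N)^{-1}\sum_i\chi_i^b\chi_i^{b'}\to0$ in probability for $b\ne b'$. Lindeberg's theorem gives convergence of finite-dimensional projections. Each coordinate has exactly the trace-class covariance of $D$, which gives tightness.

Under the alternative, couple $X^{(N)}\sim\eta_N$ and $X\sim\gamma$ so that $X^{(N)}\to X$ almost surely, and use independent copies of this coupling for the second sample. Given the signs, the resulting change in each coordinate has mean of norm at most $\sqrt N\|M_{\eta_N}-M\|_R\to0$. Its variance is at most $\mathbb E\|\Psi(X^{(N)})-\Psi(X)\|_R^2\to0$. This proves (14).

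By Skorokhod's theorem there are $\delta_N\to0$ and couplings in which, with probability tending to one, every coordinate in (14) is at distance less than $\delta_N$ from its limit. Under either hypothesis, then,
$$\mathbb P(T^-(D_*,D_0)>y)-o(1)\le\mathbb P(S_w>y)\le\mathbb P(T^+(D_*,D_0)>y)+o(1).$$
Condition on $D_*$ and apply Lemma 4. By dominated convergence, the two bounds differ by $o(1)$ along any sequence of weights and thresholds. This proves the statement about thresholds.

For the permutation test put $y_b=T^-(D_*,D_b)$. On the coupling event, if $y_b\ge y_0$ but $S^b<S^0$, then
$$T^-(D_*,D_0)\le y_b<T^+(D_*,D_0).$$
By Lemma 4, conditionally on $(D_*,D_b)$, this has probability $o(1)$ along any sequence of weights. So with probability tending to one,
$$\#\{b\ge1:S^b\ge S^0\}\ge\#\{b\ge1:y_b\ge y_0\}.$$
The variables $y_0,\dots,y_B$ are exchangeable. Hence the rejection probability is at most $\alpha+o(1)$.

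**Item 2.** Let $r<\rho$ be as in the statement, and let $f^b,g^b$ be the empirical generating functions of the two groups under $\chi^b$. For the given weights,
$$S^b=\|\log f^b-\log g^b\|_r^2 .$$
Weak convergence and a second-moment bound show that $f^b,g^b\to M$ in probability in every norm $\|\cdot\|_R$, hence in $\mathcal A_r$. By Lemma 2, with probability tending to one, $S^b$ is within constant factors of $\|f^b-g^b\|_r^2$. For $r\le1/4$ this comparison always holds.

For $b\ge1$ and $i\ne j$ we have $\mathbb E\chi_i^b\chi_j^b=-1/(2N-1)$, so $\mathbb E\|f^b-g^b\|_r^2\le C/N$. On the other hand,
$$\|f^0-g^0\|_r\ge\mathrm{MMD}_{K_r}(\gamma,\eta_N)-O_{\mathbb P}(N^{-1/2}).$$
Thus $S^0>\max_{b\ge1}S^b$ with probability tending to one, and then the test rejects. ∎

## C Computations for specific kernels

**Proof of Corollary 1.** The spectral density of $k^j$ is
$$c_d\,(j/\sigma)\big((j/\sigma)^2+\|\omega\|^2\big)^{-(d+1)/2},$$
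which is at most $j$ times that of $k$. By (1), $\mathrm{MMD}^2_{K_R}\le C_R\,\mathrm{MMD}^2_k$, so Theorem 1 gives the first claim. The second follows from the last paragraph of Section B.5, with $\Phi$ in place of $\Psi$. ∎

**Proof of Theorem 2, item 1.** Compactness and moment matching imply $\eta_N\to\gamma$ weakly. Let $\omega$ be standard normal in $\mathbb R^d$. Taylor's formula and $\mathbb E\|\omega\|^{2n}\le(Cn)^n$ give
$$\mathrm{MMD}^2_{k^j}=\mathbb E\Big|\int e^{i\sqrt j\,\omega\cdot x/\sigma}\,d(\gamma-\eta_N)\Big|^2\le\frac{(Cj)^n\,\mathbb E\|\omega\|^{2n}}{(n!)^2}\le\Big(\frac{Cj}n\Big)^n .$$
Apply $y^n\le(n/e)^ne^y$ with $y=2j\log n$. Then (1) yields
$$\mathrm{MMD}^2_{K_R}\le\Big(\frac C{\log n}\Big)^n\sum_j\frac{(Rn)^{2j}}{(j!)^2}\le\Big(\frac{Ce^{2R}}{\log n}\Big)^n .$$
Take $R=2\rho$. For small $c$ we get $N\,\mathrm{MMD}^2_{K_R}\le2^{-n}$, and Theorem 1 applies. ∎

**Proof of Theorem 2, item 2.** On the circle,
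$$k^j(x,y)=\sum_{l\in\mathbb Z}a_l(j)e^{il(x-y)},\qquad a_l(j)=e^{-j/\sigma^2}I_{|l|}(j/\sigma^2),$$
where $I_l$ is the modified Bessel function. Thus $\mathrm{MMD}^2_{k^j}(\gamma,q\gamma)=\sum_{l\ne0}a_l(j)|\hat q_l|^2$. The coefficients decrease in $|l|$, and $I_n(y)\ge(y/2)^n/n!$. Keep only the term $j=\lceil n/\log n\rceil$ in (1), for which $j!=e^{O(n)}$. This gives
$$\mathrm{MMD}^2_{K_{1/4}}(\gamma,q\gamma)\ge\Big(\frac c{\log n}\Big)^nE_n(q),\qquad E_n(q):=\sum_{0<|l|\le n}|\hat q_l|^2 .\tag{15}$$
For $q=1+\cos nx$ we have $E_n(q)=1/2$, so item 2 of Theorem 1 applies. ∎

**Proof of Theorem 2, item 3.** We show that the moment test of degree $n^2$ has power tending to one against any sequence of densities $q\le2$ with
$$NE_n(q)/\sqrt n\to\infty .\tag{16}$$
The numbers $a_l=a_l(n^2)$ form the law of a continuous-time simple random walk at time $n^2/\sigma^2$. The local limit theorem gives $c/n\le a_n\le a_0\le C/n$. Put $\mu=\sum_{l\ne0}a_l|\hat q_l|^2$. Then $\mu\ge cE_n(q)/n$, so (16) implies $N\mu/\sqrt{a_0}\to\infty$.

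Let $h=k^{n^2}-a_0$. Up to a constant independent of $b$, the statistic is
$$U_b=N^{-2}\sum_{i\ne j}\chi_i^b\chi_j^b\,h(Z_i,Z_j).$$
For $i\ne j$ we have $\mathbb Eh(Z_i,Z_j)^2\le2\sum_la_l^2\le2a_0$. For $b\ge1$, products of two and of four distinct signs have means $O(N^{-1})$ and $O(N^{-2})$. Expanding the square gives $\mathbb EU_b^2\le Ca_0/N^2$.

Since $\int h(x,y)\,d\gamma(y)=0$, we have $\mathbb EU_0=(1-1/N)\mu$. The function $\int h(\cdot,y)q(y)\,d\gamma(y)$ has second moment at most $2a_0\mu$ under either law. Hoeffding's decomposition therefore gives
$$\operatorname{Var}U_0\le C(a_0\mu/N+a_0/N^2).$$
So $U_0/\mu\to1$ and $U_b/\mu\to0$ in probability for $b\ge1$, which proves the claim. ∎

**Proof of Theorem 3.** Put $n_*=\log N/\log\log\log N$, so that $\varepsilon_N^*=n_*^{-s}$. If $n\sim\tau n_*$, then $(c\log n)^n=N^{\tau+o(1)}$ for every fixed $c>0$.

For item 1, take $n=\lfloor A^{-1/s}n_*\rfloor$ and $q=1+\sqrt2\,n^{-s}\cos nx$. For large $N$ this law belongs to $\mathcal Q_s(A\varepsilon_N^*)$. Its moments of order less than $n$ agree with those of $\gamma$. Since $A^{-1/s}>1$, item 1 of Theorem 2 applies.

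For the other items, note that $E_n(q)\ge\varepsilon^2-n^{-2s}$ on $\mathcal Q_s(\varepsilon)$. If $A>1$, choose $A'\in(1,A)$ and $n=\lceil A'^{-1/s}n_*\rceil$. By (15), uniformly on $\mathcal Q_s(A\varepsilon_N^*)$,
$$N\,\mathrm{MMD}^2_{K_{1/4}}\ge N^{1-A'^{-1/s}-o(1)}\to\infty .$$
Theorem 1 then applies to every sequence of alternatives in the class, which proves item 2. Finally, with $n=\lceil N^{2/(4s+1)}\rceil$, the hypothesis of item 3 implies (16) uniformly on $\mathcal Q_s(\varepsilon_N)$. ∎
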